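\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\xmax}{x_{\max}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Band-Excluded Pursuit on Unresolved Grids: A Proof by Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fine discretization of an imaging problem makes nearby columns of the sensing matrix almost parallel. Fannjiang and Liao proved that Band-excluded Orthogonal Matching Pursuit (BOMP) nevertheless locates widely separated objects within their coherence bands.

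A simpler proof is given. It consists of one observation: a wrong selection would make a strictly diagonally dominant matrix singular. Neither the least squares coefficients nor the correlations with the residual are estimated. The theorem is obtained in full, with its noise constant lowered from $5/2$ to $2$.

The same matrix handles the locally optimized algorithm BLOOMP under one more band of separation. An example shows that the guarantee originally stated for BLOOMP fails without this change.
\end{abstract}

\maketitle

\section{Introduction}

Locating a few point objects from linear measurements is a basic task in imaging and signal processing.

In spectral estimation, for instance, a sum of $s$ harmonics is sampled at times $t_1,\dots,t_N$. Rounding the unknown frequencies to a grid $p_1,\dots,p_M$ leads to
\begin{equation}\label{model}
\bb=\bA\bx+\be,\qquad \bA=[\ba_1\ \dots\ \ba_M]\in\mathbb C^{N\times M},
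\end{equation}
where $\ba_j=N^{-1/2}(e^{-2\pi i t_kp_j})_{k}$ and $\be$ collects the noise and the rounding error. A finer grid reduces the rounding error. It also drives the coherence $\mu(i,k)=|\ba_i^*\ba_k|$ of adjacent columns to $1$, and then the classical guarantees for Orthogonal Matching Pursuit (OMP) \cite{DET,Tropp} no longer apply.

From now on $\bA$ is any complex matrix with unit columns, $\be$ is arbitrary, and $T=\supp(\bx)$ has $s\ge1$ elements, called the \emph{objects}. We write $\xmax$ and $\xmin$ for the largest and smallest of the numbers $|x_j|$, $j\in T$.

Fannjiang and Liao \cite{FL} modified OMP so that it never searches near an index already chosen. Their main theorem \cite[Theorem 1]{FL} says that this algorithm, BOMP, finds widely separated objects up to their $\eta$-coherence bands whenever
\begin{equation}\label{old}
\eta(5s-4)\frac{\xmax}{\xmin}+\frac{5\|\be\|_2}{2\xmin}<1 .
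\end{equation}
The grid spacing plays no role. The later accounts \cite{FL2,F} quote the theorem from \cite{FL}, and we know of no other proof.

The work in that proof comes from the residual. A selected column is in general not a true one, so subtracting it does not remove an object from the data. One therefore bounds the fitted coefficients and follows their effect on all later correlations. Here we avoid this calculation. If a wrong column beats a true one, then the residual is orthogonal to a combination of the two, as well as to all the selected columns. This makes a certain square matrix singular, while the hypothesis makes it strictly diagonally dominant.

Section \ref{secBE} contains the entire proof. Section \ref{secLO} is a supplement on local optimization, where we correct the corresponding statements of \cite{FL}. Section \ref{secComp} compares the argument with earlier ones, and Section \ref{secEnd} concludes.

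\section{Band Exclusion (BE)}\label{secBE}

Our only tool is the Levy--Desplanques theorem (see \cite{Taussky}).

\begin{proposition}\label{LD}
A square matrix $\bG$ with $|G_{pp}|>\sum_{q\ne p}|G_{pq}|$ for every $p$ is nonsingular.
\end{proposition}

Indeed, if $z_p$ is an entry of largest modulus of $\bz\neq0$, then $(\bG\bz)_p\ne0$.

Fix $0<\eta<1$ and call two indices $i,k$ \emph{neighbors} if $\mu(i,k)>\eta$. As in \cite{FL}, the coherence band $B_\eta(k)$ is the set of neighbors of $k$, and
\[
B_\eta(S)=\bigcup_{k\in S}B_\eta(k),\qquad B^{(2)}_\eta(S)=B_\eta(B_\eta(S)).
\]
The sets $B_\eta(j)$, $j\in T$, are the \emph{object bands}. Let $\bA_S$ be the submatrix of columns indexed by $S$, and $\bP_S$ the orthogonal projection onto their span. The least squares residual is $\br_S=\bb-\bP_S\bb$.

\bigskip
\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1.}\quad BOMP \cite{FL}\\ \hline
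Start from $S=\emptyset$ and repeat $s$ times:\\
\quad 1) choose $l\notin B^{(2)}_\eta(S)$ maximizing $|\ba_l^*\br_S|$;\\
\quad 2) add $l$ to $S$.\\
Return $S$ and a minimizer $\hat\bx$ of $\|\bA\bz-\bb\|_2$ subject to $\supp(\bz)\subseteq S$.\\
\hline
\end{tabular}
\end{center}
\bigskip

The ``$\arg\min$'' in step 1 of \cite{FL} is a misprint, corrected in \cite{FL2}. Ties may be broken in any way.

\begin{theorem}\label{thm1}
Assume that
\begin{equation}\label{sep}
B_\eta(i)\cap B^{(2)}_\eta(j)=\emptyset\quad\text{for all distinct } i,j\in T
\end{equation}
and
\begin{equation}\label{amp}
\eta(5s-4)\frac{\xmax}{\xmin}+\frac{2\|\be\|_2}{\xmin}<1 .
\end{equation}
Then BOMP selects exactly one index from each of the $s$ disjoint object bands. In particular, $\supp(\hat\bx)\subseteq B_\eta(T)$, and each index of $\supp(\hat\bx)$ lies in the band of a unique object.
\end{theorem}

Since \eqref{old} implies \eqref{amp} and forces $\eta<1$, this contains \cite[Theorem 1]{FL}.

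\begin{proof}
Scale the data so that $\xmax=1$ and put $\beta=(s-1)\eta+\|\be\|_2$. Then \eqref{amp} reads
\begin{equation}\label{key}
3(s-1)\eta<\xmin-\eta-2\beta .
\end{equation}
Condition \eqref{sep} says that it takes at least four steps between neighbors to go from one object to another. In particular no index is a neighbor of two objects, so \eqref{model} gives
\begin{equation}\label{data}
|\ba_i^*\bb|\le1+\beta,\qquad |\ba_j^*\bb|\ge\xmin-\beta,\qquad |\ba_l^*\bb|\le\eta+\beta
\end{equation}
for every $i$, every $j\in T$ and every $l\notin B_\eta(T)$.

Suppose that $0\le|S|<s$ and that the elements of $S$ lie in distinct object bands. Let $j$ be an object whose band is still vacant. By \eqref{sep}, no two elements of $S$ are neighbors, and $j\notin B^{(2)}_\eta(S)$. Thus $j$ is a candidate, and the index $l\notin B^{(2)}_\eta(S)$ selected next satisfies
\[
\ba_j^*\br_S=\theta\,\ba_l^*\br_S\quad\text{for some }\theta\in\mathbb C,\ |\theta|\le1 .
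\]
We must show that $l$ lies in a vacant object band. The occupied ones are contained in $B^{(2)}_\eta(S)$, so the only alternative is $l\notin B_\eta(T)$. Assume this, and consider the square matrix
\begin{equation}\label{G}
\bG=\begin{bmatrix}\bA_S^*\\[2pt] \ba_j^*-\theta\,\ba_l^*\end{bmatrix}
\begin{bmatrix}\tfrac32\bA_S&\bb\end{bmatrix}.
\end{equation}
The residual $\br_S=\bb-\bA_S\bc$ is a nontrivial combination of the columns of the second factor, and the first factor annihilates it. So $\bG$ is singular.

Now apply \eqref{data} and \eqref{key} to the moduli of the entries of $\bG$. In the last row the off-diagonal sum is at most
\[
3(s-1)\eta<\xmin-\eta-2\beta\le|(\ba_j^*-\theta\,\ba_l^*)\bb| ,
\]
and in every other row it is at most
\begin{equation}\label{rows}
\tfrac32(s-1)\eta+1+\beta<1+\tfrac12\xmin\le\tfrac32 .
\end{equation}
In both cases the right side is the modulus of the diagonal entry. This contradicts Proposition \ref{LD}.
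\end{proof}

\begin{remark}\label{rmkl1}
Scaling the columns of $\bG$ individually shows that \eqref{amp} can be relaxed to
\begin{equation}\label{l1}
\eta\Big(\frac{4\|\bx\|_1}{\xmin}+s-4\Big)+\frac{2\|\be\|_2}{\xmin}<1 .
\end{equation}
To see this, normalize $\xmin=1$ instead, and put $\sigma=\|\bx\|_1-1$ and $\beta=\eta\sigma+\|\be\|_2$. The last two bounds in \eqref{data} hold as written. If $i\in S$ lies in the band of the object $m$, then $|\ba_i^*\bb|\le|x_m|+\beta$. Give $\ba_i$ the weight $|x_m|+\frac12$ in place of $\frac32$ in \eqref{G}. The weights add up to at most $W=\sigma+(s-1)/2$, and \eqref{l1} reads $2\eta W<1-\eta-2\beta$. This gives dominance in the last row. It also implies $\eta W+\beta<\frac12$, which gives dominance in the others.

For one object of amplitude $D\ge1$ and $s-1$ objects of amplitude $1$, the coefficient of $\eta$ drops from $(5s-4)D$ to $4D+5s-8$.
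\end{remark}

\section{Local Optimization (LO)}\label{secLO}

The algorithm BLOOMP of \cite{FL} is Algorithm 1 with the following sweep performed after each step 2.

\bigskip
\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 2.}\quad LO \cite{FL}\\ \hline
Visit the current indices in their order of selection. At the index $i$:\\
\quad 1) let $S$ be the set of the other current indices;\\
\quad 2) replace $i$ by an $l\in B_\eta(i)$ minimizing $\|\br_{S\cup\{l\}}\|_2$.\\
\hline
\end{tabular}
\end{center}
\bigskip

The matrix \eqref{G} also rules out a wrong replacement.

\begin{theorem}\label{thm2}
Assume \eqref{amp} and
\begin{equation}\label{sep2}
B^{(2)}_\eta(i)\cap B^{(2)}_\eta(j)=\emptyset\quad\text{for all distinct } i,j\in T .
\end{equation}
Then BLOOMP ends with exactly one index in each object band.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{thm1}. That proof did not use how $S$ was obtained, so it covers the selection steps. It remains to show that LO keeps each index in its object band.

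Let LO visit $i\in B_\eta(j)$, $j\in T$, and let $S$ consist of the other $k<s$ current indices. The object $j$ is a candidate. Suppose that a candidate $l\notin B_\eta(j)$ does at least as well. Since $l\in B^{(2)}_\eta(j)$, condition \eqref{sep2} gives
\begin{equation}\label{far}
l\notin B_\eta(T)\cup B_\eta(S).
\end{equation}

By \eqref{amp}, $k\eta<\frac15$. Proposition \ref{LD} then shows that $\bA_S^*\bA_S$ has no eigenvalue below $\frac45$. Hence $\|\bP_S\ba_j\|_2^2$ and $\|\bP_S\ba_l\|_2^2$ are at most $\frac54u$, where $u=k\eta^2<\frac15$. Adjoining a unit column $\ba$ outside the span of $\bA_S$ lowers the squared residual by
\begin{equation}\label{gain}
\frac{|\ba^*\br_S|^2}{1-\|\bP_S\ba\|_2^2}.
\end{equation}
Therefore $\ba_j^*\br_S=\theta\,\ba_l^*\br_S$ with $|\theta|\le(1-\frac54u)^{-1/2}\le1+2u$.

Form $\bG$ with this $\theta$ and with $\lambda=\frac32-\eta$ in place of $\frac32$. It is singular as before. In a row indexed by $S$, \eqref{rows} bounds the off-diagonal sum by
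\[
\tfrac32(k-1)\eta+1+\beta<\tfrac32-\tfrac32\eta<\lambda .
\]
In the last row, the modulus of the diagonal entry exceeds the off-diagonal sum by at least
\begin{align*}
&\xmin-\beta-(1+2u)(\eta+\beta)-(2+2u)\lambda k\eta\\
&\qquad=(\xmin-\eta-2\beta-3k\eta)+2u\,(1-\eta-\beta-\lambda k\eta).
\end{align*}
Both brackets on the right are positive by \eqref{key}, which contradicts Proposition \ref{LD}.
\end{proof}

\begin{remark}
Condition \eqref{sep} is enough for everything above except the assertion $l\notin B_\eta(S)$ in \eqref{far}. So Theorem \ref{thm2} holds under \eqref{sep} and \eqref{amp} if LO is made to skip the candidates in $B_\eta(S)$.
\end{remark}

Corollary 1 of \cite{FL} asserts that the unmodified BLOOMP gives $\supp(\hat\bx)\subseteq B_\eta(T)$ under \eqref{old}, \eqref{sep} and
\begin{equation}\label{extra}
\xmin>\big(\|\be\|_2+2(s-1)\eta\big)\left(\frac1{1-\eta}+\sqrt{\frac1{(1-\eta)^2}+\frac1{1-\eta^2}}\right).
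\end{equation}
It rests on \cite[Theorem 2]{FL}, whose proof takes \eqref{far} to be a consequence of \eqref{sep}. Under \eqref{sep}, however, two current indices can have a common neighbor, and the conclusion can then fail.

\begin{proposition}\label{counter}
There is a noiseless instance with $s=4$ satisfying \eqref{old}, \eqref{sep} and \eqref{extra} for which the output of BLOOMP is not supported in $B_\eta(T)$.
\end{proposition}

\begin{proof}
Let $\ba_1,\ba_2,\ba_3,\ba_4,\ba_8,\bh$ be an orthonormal basis of $\mathbb C^6$. For small $t>0$, let $\ba_5,\ba_6,\ba_7$ be the normalizations of
\[
\bu_5=\ba_1+3t^2\ba_2+2t\bh+t\ba_8,\qquad \bu_6=\ba_2-2t\bh,\qquad \bu_7=\ba_3-t\ba_8 .
\]
Take $\eta=3t^2$, $\xi=t^{3/2}$, $T=\{1,2,3,4\}$ and $\bb=\ba_1+\ba_2+2\xi\ba_3+\xi\ba_4$. The pairs of distinct neighbors are
\[
\{1,5\},\quad\{5,8\},\quad\{8,7\},\quad\{7,3\},\quad\{2,6\}.
\]
So \eqref{sep} holds and $8\notin B_\eta(T)$. Since $\eta=o(\xi)$, conditions \eqref{old} and \eqref{extra} hold for small $t$.

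Up to $o(t)$, the vectors $\bb-\bu_5-\bu_6$, $\bb-\ba_1-\bu_6$ and $\bb-\bu_5-\ba_2$ equal $-t\ba_8$, $2t\bh$ and $-t(2\bh+\ba_8)$. Let $R$ be a subset of $\{3,4\}$ or of $\{7,4\}$. The columns in each of the supports
\[
\{5,6\}\cup R,\qquad\{1,6\}\cup R,\qquad\{5,2\}\cup R,\qquad\{5,6,8,4\}
\]
tend to distinct basis vectors as $t\to0$, so the projections converge. The residual norms are therefore, respectively,
\begin{equation}\label{norms}
t+o(t),\qquad 2t+o(t),\qquad\sqrt5\,t+o(t),\qquad o(t).
\end{equation}
For $\{8,6\}\cup R$ the residual norm is at least $1$. Hence LO moves neither $5$ nor $6$ in a support $\{5,6\}\cup R$. We now follow the four iterations.

1) We have $\ba_5^*\bb=(1+3t^2)/\sqrt{1+5t^2+9t^4}>1$, and all other correlations are at most $1$. So $5$ is selected, and LO keeps it.

2) The residual is $\bb-(1+O(t^2))\bu_5$. The candidates $2,6,3,4$ have correlations $1-3t^2+O(t^4)$, $1-t^2+O(t^4)$, $2\xi$ and $\xi$. So $6$ is selected.

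3) The residual is $\br=-t\ba_8+o(t)$. The candidates are $3$ and $4$, whose columns are orthogonal to $\ba_5$ and $\ba_6$. Their correlations are exactly $2\xi$ and $\xi$, so $3$ is selected. But $\ba_7^*\br=2\xi+t^2+o(t^2)>2\xi$, and by \eqref{gain} LO replaces $3$ by $7$.

4) The only candidate is $4$. By \eqref{norms}, LO then replaces $7$ by $8$.

The final set is $\{5,6,8,4\}$. The coefficient of $\ba_8$ is nonzero, since by \eqref{norms} omitting it increases the residual.
\end{proof}

\section{Comparison with other proofs in the literature}\label{secComp}

The closest argument is the original one in \cite{FL}. The induction over occupied bands, the observation that an undetected object is never excluded, and the elementary bounds \eqref{data} are taken from it. That proof treats the first iteration separately. For the later ones it derives a system of inequalities from the normal equations, solves it for the largest fitted coefficient, and simplifies the result to $\frac32\xmax+\frac54\|\be\|_2$ by two auxiliary numerical estimates. It inserts this into a lower bound for the residual correlation at a true column and an upper bound at a wrong one. Finally it reduces the resulting condition to \eqref{old}.

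The two row sums of \eqref{G} replace all of these steps, and the first iteration is just the case where $\bG$ is $1\times1$. The leading constant $\frac32$ of the coefficient bound survives as a column scaling. Since no intermediate bound is rounded, the noise constant is $2$, as for OMP with an incoherent matrix \cite{DET}.

Diagonal dominance of the Gram matrix $\bA_S^*\bA_S$ is a standard tool in this subject. It underlies the coefficient bound of \cite{FL}, and it is used in \cite{Tropp,GNT} to control an inverse or a least eigenvalue. What we add is to border the Gram matrix with the data and with the row $\ba_j^*-\theta\ba_l^*$, after which only nonsingularity is needed. Formula \eqref{gain} is the familiar selection rule of Orthogonal Least Squares; see \cite{HSIG}.

Other guarantees for coherent matrices address different statements. Birnbaum, Eldar and Needell \cite{BEN} analyze a relative of BOMP for noiseless data by adapting Tropp's exact recovery condition. Gu, Needell and Tu \cite{GNT} and Makurin, Malykhin, Ryutin and Temlyakov \cite{MMRT} show that OMP selects true columns of a coherent dictionary. Their conditions compare the interference between objects with the gap between the mutual coherence and $1$, so they are not independent of the grid spacing.

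\section{Conclusions and Discussions}\label{secEnd}

The Fannjiang--Liao guarantee for BOMP follows from the nonsingularity of one diagonally dominant matrix. Rescaling the columns of that matrix gives the weaker hypothesis \eqref{l1} and a guarantee for BLOOMP that does not need \eqref{extra}.

The example of Proposition \ref{counter} uses a specially built matrix, and it does not conflict with the good numerical performance of BLOOMP reported in \cite{FL}. The tolerance of very large dynamic ranges observed there is not explained by Theorem \ref{thm2}.

\end{document}
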